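# UNDER SETH, THE MEAN IS THE ONLY LAW-INVARIANT COHERENT RISK MEASURE WITH DIMENSION-INDEPENDENT HIGH-ORDER ALGORITHMS FOR RANDOM ELLIPTIC PDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let the coefficient of an elliptic equation depend affinely on uniform random parameters with amplitudes $O(j^{-r})$. The expected tracking cost can then be computed at a dimension-independent rate that grows without bound in $r$. Under the randomized strong exponential time hypothesis (SETH), we prove that no other law-invariant coherent risk measure has this property in the worst case. For each such measure, each $r\ge2$, and each $c<1$, no algorithm evaluates the risk, or finds the optimal control, to accuracy $\varepsilon$ in time $\varepsilon^{-c}$ times a polynomial in the input length. This holds in one space dimension with a scalar control. For mixtures of the mean and the conditional value-at-risk with rational parameters, the evaluation bound persists when the variance of the loss is bounded below. The log-barrier risk measure does admit high-order algorithms, with a prefactor at most $\exp(O(\mu^{-2}))$ in the barrier parameter $\mu$. Under SETH, this prefactor cannot be reduced to $\exp(\mu^{-\vartheta})$ for arbitrarily small $\vartheta>0$.

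**Key words.** Risk-Averse, PDE-Constrained Optimization, Coherent Risk Measures, Conditional Value-at-Risk, Log-Barrier, Fine-Grained Complexity

**AMS subject classifications.** 49M41, 65D32, 68Q17, 90C15, 91G70.

## 1. Introduction.

Optimal control of a random partial differential equation (PDE) requires integration over many parameters. For the expectation, there is a mature theory of how to do this quickly. If the parameters enter analytically and their influence decays, then sparse polynomial and quasi-Monte Carlo methods converge at high rates that do not depend on the number of parameters [2, 3, 4]. We ask whether this remains possible for risk-averse problems

$$\min_{z\in\mathcal Z_{\rm ad}}\ \mathcal R[g(z)]+\tfrac\gamma2\|z\|_{L^2}^2,\tag{1.1}$$

where $g(z)$ is a random tracking cost and $\mathcal R$ is a coherent risk measure such as the conditional value-at-risk (CVaR).

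A common strategy is to smooth $\mathcal R$ [14]. Garreis, Surowiec, and Ulbrich [7] derive a smooth *log-barrier risk measure* $\mathcal R_\mu$ from an interior-point method and note that it is suited to low-rank tensor approximation. In their experiments the PDE is solved in tensor format, but the risk is still computed by Monte Carlo sampling, which takes almost half of the computing time. Antil, Dolgov, and Onwunta [1] balance smoothing against tensor approximation errors and add a Monte Carlo correction. Dimension-independent rates close to first order are known for the entropic risk measure, which is not coherent [9]. They are also known for distribution functions in a Gaussian setting under a monotonicity condition [8].

The number of PDE solves is not the obstacle. Suppose that the $j$th parameter has amplitude $O(j^{-r})$. Then $\varepsilon^{-O(1/r)}$ solves give a surrogate for $g(z)$ with uniform error $\varepsilon$ [2], and this determines every coherent risk to the same accuracy. The question is how long it takes to extract the risk.

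We study running times of the form $\varepsilon^{-c}$ times a polynomial in the input length. For the mean one can take $c=O(1/r)$. Our results are the following.

- Under SETH, every law-invariant coherent risk measure other than the mean requires $c\ge1$, however large $r$ is. This holds for evaluating the risk and for finding the optimal control (Theorem 5.2).
- Without any hypothesis, if such a measure is continuous on rare events, an exponent $c<2$ would improve on the exponent of random sampling for a Boolean counting problem (Theorem 5.1).
- Under SETH, evaluating a mean-CVaR mixture with rational parameters requires $c\ge1$ even if the variance of the loss is bounded below (Theorem 5.3).
- For $\mathcal R_\mu$ one can take $c=O(1/r)$, with a prefactor $\exp(O(\mu^{-2}))$. Under SETH, any $c<1$ forces a prefactor exponential in some power of $1/\mu$ (Theorem 6.1).

These are worst-case statements. They do not exclude fast methods for a fixed number of parameters or under further nondegeneracy assumptions. The hard instances for general $\mathcal R$ have losses that fluctuate on a small scale, which is why we include Theorem 5.3. Monte Carlo evaluation of CVaR has $c=2$, and we do not close the gap between $1$ and $2$.

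The closest earlier work known to us is that of Feischl, Grässle, and Zehetgruber [5], who use SETH to limit the order of quadrature for neural network integrands. There the integrand is rough and the mean itself is hard. Here the integrand is holomorphic and the mean is easy, so the difficulty has to be produced by an arbitrary, unspecified risk measure. The #P-hardness of stochastic programming [10] concerns exponentially small errors and does not limit algebraic rates. Our comparison of two laws with matching moments borrows an idea from minimax statistics [16].

In Section 2 we fix the model. In Section 3 we realize polynomials as tracking costs and encode counting problems in their moments. Section 4 shows how a nonlinear coherent risk measure reveals such a moment. The main theorems follow in Section 5, and Section 6 treats the log-barrier risk measure.

## 2. Notation, Assumptions, and Preliminary Results.

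**2.1. The Model Problem.** Let $\Omega=[-1,1]^{\mathbb N}$ carry the product $\mathbb P$ of uniform distributions. Fix an integer $r\ge2$ and a rational $\gamma>0$. An *instance of order $r$* consists of the following data on $(0,1)$:

- finitely many step functions $\psi_j$ with $\|\psi_j\|_\infty\le j^{-r}/4$;
- piecewise quartic polynomials $z_0$, $z_1\ne0$, and $q$, all bounded by $1$.

All data are rational, and $|I|$ denotes their encoding length. The state $u\in H^1_0(0,1)$ and the loss are given by

$$-(\kappa u')'=z,\qquad \kappa=1+\sum_j\omega_j\psi_j>\tfrac12,\qquad g(z)(\omega)=\tfrac12\|u-q\|_{L^2}^2 .$$

The admissible set is $\mathcal Z_{\rm ad}=\{z_0+\zeta z_1:|\zeta|\le1\}$. We write $F(\zeta)$ for the objective in (1.1). It is strongly convex, and its minimizer is denoted by $\zeta^\star$.

We consider two tasks, for $\varepsilon$ a power of $1/2$:

- *Evaluation:* find a number within $\varepsilon$ of $\mathcal R[g(z_0)]$.
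- *Optimization:* find $\zeta$ with $\|(\zeta-\zeta^\star)z_1\|_{L^2}\le\varepsilon$.

A task has *cost exponent* $c>0$ if a randomized algorithm solves it for all instances of order $r$ in $C|I|^C\varepsilon^{-c}$ bit operations, with failure probability at most $1/3$. The constant $C$ may depend on $r,\gamma,\mathcal R$. Taking the median of repeated runs reduces the failure probability exponentially, and we do so without further mention.

**2.2. Risk Measures.** A functional $\mathcal R:L^\infty(\Omega)\to\mathbb R$ is *coherent* if it is convex, monotone, translation equivariant, and positively homogeneous. It is then $1$-Lipschitz. For $\alpha\in(0,1]$ let

$$\mathcal C_\alpha[X]:=\mathrm{CVaR}_{1-\alpha}[X]=\min_t\{t+\alpha^{-1}\mathbb E(X-t)_+\}=\max_{\mathbb P(E)=\alpha}\alpha^{-1}\mathbb E[X1_E].$$

By Kusuoka's theorem [15], [13], [6, Sec. 4.5], every law-invariant coherent $\mathcal R$ has the form

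$$\mathcal R[X]=\sup_{\nu\in\mathcal M}\int\mathcal C_\alpha[X]\,\nu(\mathrm d\alpha)\tag{2.1}$$

for a set $\mathcal M$ of probability measures on $(0,1]$. We call $\mathcal R$ *tail continuous* if $\mathcal R[1_E]\to0$ as $\mathbb P(E)\to0$.

Fix rationals $0\le a_1<1<a_2$. By [7, Sec. 3 and App. A], the log-barrier risk measure is

$$\mathcal R_\mu[X]=\mu\mathcal R_1[X/\mu],\qquad \mathcal R_1[X]=\min_t\{t+\mathbb E\,v(X-t)\},$$

where $v(0)=0$ and, with $s_0=\frac{2-a_1-a_2}{(1-a_1)(a_2-1)}$,

$$v'(s)=\frac{a_1+a_2}2+\frac{(a_2-a_1)^2(s+s_0)}{4+2h(s)},\qquad h(s)=\sqrt{(a_2-a_1)^2(s+s_0)^2+4}.\tag{2.2}$$

One has $v'(0)=1$ and $v''>0$. This measure has all the properties above except positive homogeneity.

The following upper bound is a variant of the Taylor approximation in [3].

**Proposition 2.1.** *There is an absolute constant $C_0$ such that the following holds for $r\ge6$. For $\mathcal R=\mathbb E$, both tasks have cost exponent $C_0/r$. For $\mathcal R=\mathcal R_\mu$, with a rational $\mu\in(0,1]$ included in the input, both can be solved in time $\exp(C\mu^{-2})|I|^C\varepsilon^{-C_0/r}$.*

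*Proof.* See Appendix A. ∎

**2.3. The Complexity Hypothesis.** We use the randomized form of SETH [11]: for every $c<1$ there is a $k$ such that no bounded-error algorithm decides satisfiability of $k$-CNF formulas in $n$ variables in time $O(2^{cn})$.

We also use the sparsification lemma [12]. For all $k$ and $\eta>0$, a $k$-CNF formula can be written, in time $2^{\eta n}n^{O(1)}$, as a disjunction of at most $2^{\eta n}$ *sparse* $k$-CNF formulas in the same variables. Sparse means that each variable occurs in at most $k'=k'(k,\eta)$ clauses.

A *$k$-local product* is a function $f=\prod_if_i$ on $\{0,1\}^n$ with factors taking values in $\{-1,0,1\}$. Each factor involves between $1$ and $k$ variables, and each variable occurs in at most $k$ factors. We write $\bar f$ for the mean of $f$. A sparse formula is a local product, with $\bar f\ge2^{-n}$ if it is satisfiable and $\bar f=0$ otherwise.

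**2.4. Polynomials.** The *size* of a polynomial is the sum of the moduli of its coefficients. For $\deg p\le K$, the Markov inequalities [18] give

$$\|p'\|_{[0,1]}\le2K^2\|p\|_{[0,1]},\qquad |p^{(j)}(0)|\le K^j\|p\|_{[-1,1]}.\tag{2.3}$$

Let $\tau_0,\dots,\tau_{4K^2}$ be equally spaced nodes of an interval, including its endpoints. The first inequality implies $\|p\|\le2\max_l|p(\tau_l)|$. By linear programming duality, a rational linear functional with $|\Lambda p|\le B\|p\|$ therefore has a representation

$$\Lambda p=\sum_lq_l\,p(\tau_l)\quad(\deg p\le K),\qquad\sum_l|q_l|\le2B,\tag{2.4}$$

and the $q_l$ can be computed in polynomial time.

## 3. Polynomial Losses.

We first show that a polynomial of low degree is, after scaling and up to a very small error, the loss of an instance.

**Lemma 3.1.** *Fix $r$. There is a $C$ such that the following holds for large $n$. Let $Y,L$ be rational polynomials in $\omega_1,\dots,\omega_{2n}$ of degree at most $d\in[1,n]$ and size at most $S\in[1,2^n]$. Put $M=(Sn^d)^C$. In time polynomial in $n^d$ and the length of $Y,L$, one can compute an instance of order $r$ and rationals $g_0$ and $a\in[1/M,n^{-2}]$ such that*

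$$|g(z_0+\zeta z_1)-g_0-a(Y+\zeta L)|\le M\zeta^2+2^{-n^2}\quad\text{on }\Omega,\quad|\zeta|\le1 .$$

*Moreover, $z_0\perp z_1$, $\|z_1\|_{L^2}\ge1/M$, and all data vanish on $(\frac12,1)$.*

*Proof.* Apply the polarization identity

$$\omega_{i_1}\cdots\omega_{i_j}=\frac1{2^jj!}\sum_{\sigma\in\{\pm1\}^j}\sigma_1\cdots\sigma_j(\sigma_1\omega_{i_1}+\dots+\sigma_j\omega_{i_j})^j$$

and rescale the linear forms by $(2n)^{-r}/(4n)$. This writes $Y$ and $L$ as sums of $n^{O(d)}$ terms $by^j$, where $j\le d$, $|b|\le Sn^{O(d)}$, and $y$ is a linear form in $\omega$ of size at most $(2n)^{-r}/4$. We keep at least one term, possibly zero, for $L$.

Consider one term. Let $\chi=1$ if it belongs to $Y$ and $\chi=0$ otherwise. Take $K=n^3$ and the nodes $\tau_l\in[0,1]$ of Subsection 2.4, and set

$$\Lambda p=\frac\chi2\sum_l(\tau p)'(\tau_l)-(-1)^jb\,\frac{p^{(j)}(0)}{j!}.$$

Repeated use of the first inequality in (2.3) shows that (2.4) holds with $\sum|q_l|\le Sn^{O(d)}$. Insert $p(\tau)=\sum_{i\le K}(-\tau y)^i$ and put $\kappa_l=1+\tau_ly$. Since $|y|\le1/4$, both $p(\tau_l)-\kappa_l^{-1}$ and $(\tau p)'(\tau_l)-\kappa_l^{-2}$ are $O(2^{-K})$. Hence

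$$\sum_l\Big(\frac\chi{2\kappa_l^2}-\frac{q_l}{\kappa_l}\Big)=by^j+O(Sn^{O(d)}2^{-K}).\tag{3.1}$$

These errors sum to less than $2^{-n^2}$ over all terms.

Divide $(0,\frac12)$ into equal cells, one for each pair $i$ of a term and a node. On cell $i$ let $\kappa$ equal the corresponding $\kappa_i$. This defines admissible $\psi_j$. Let $\varphi_i$ be the function $x^2(1-x)^2$, transplanted from $[0,1]$ to cell $i$ and extended by zero. Set

$$z_0=-\lambda\sum_{Y\text{-cells}}\varphi_i'',\qquad z_1=-\lambda\sum_{L\text{-cells}}\varphi_i'',\qquad q=\lambda\sum_iq_i\varphi_i ,$$

where $\lambda=(Sn^d)^{-O(1)}$ makes these functions bounded by $1$. Since $\varphi_i$ and $\varphi_i'$ vanish at the ends of the cell, the state is exactly $\lambda\varphi_i/\kappa_i$ on $Y$-cells and $\zeta\lambda\varphi_i/\kappa_i$ on $L$-cells. With $a=\lambda^2\|\varphi_i\|_{L^2}^2$ we obtain

$$g(z_0+\zeta z_1)=\frac a2\sum_{Y\text{-cells}}(\kappa_i^{-1}-q_i)^2+\frac a2\sum_{L\text{-cells}}(\zeta\kappa_i^{-1}-q_i)^2 .$$

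Expanding the squares and using (3.1) proves the claim. ∎

Next we encode $\bar f$ in the $J$th moment of a polynomial whose degree is only $O(n/J)$.

**Lemma 3.2.** *Fix $k$ and a rational $\eta>0$. Given a $k$-local product $f$ and $3\le J\le n$, one can compute in time $n^{O(n/J)}$ rational polynomials $x_\pm$ in $n+J$ parameters, of degree $O(n/J)$ and size $2^{O(n/J)}$, such that $|x_\pm|\le1$ on $\Omega$ and*

$$\mathbb E x_+^j=\mathbb E x_-^j\quad(j<J),\qquad \mathbb E x_+^J-\mathbb E x_-^J=2\beta_n\bar f,\qquad\beta_n:=\frac{J!}{(3J)^J(1+\eta)^n}.$$

*For odd $J$ one has $\mathbb Ex_+^J=\beta_n\bar f$. Moreover, $\beta_n\ge9^{-J}(1+\eta)^{-n}$.*

*Proof.* We first find fixed rational polynomials $p:[-1,1]\to[0,1]$ and $w$, with $|w|\le1+\eta$ on $[-1,1]$, such that

$$\mathbb E[w(\omega_1)\,Q(p(\omega_1))]=\tfrac12(Q(0)+Q(1))\qquad(\deg Q\le k).\tag{3.2}$$

For small $\eta'>0$, let $p_0$ be $0$ on $[-1,-\eta']$, $1$ on $[\eta',1]$, and linear in between. Let $w_0$ be continuous and even, vanish on $[-\eta',\eta']$, and satisfy $0\le w_0\le1+\eta/2$ and $\mathbb Ew_0=1$. This pair satisfies (3.2). Approximate both functions uniformly by rational polynomials, keeping $p$ in $[0,1]$. The Gram matrix of $1,p_0,\dots,p_0^k$ is positive definite. Thus, for close approximations, adding a small rational combination of $1,p,\dots,p^k$ to $w$ restores (3.2).

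Now list the $n$ factors $w(\omega_i)/(1+\eta)$ together with the multilinear extensions of the $f_i$, evaluated at $(p(\omega_1),\dots,p(\omega_n))$. These are $O(n)$ polynomials of bounded degree and size, each bounded by $1$. By (3.2), their product has mean $(1+\eta)^{-n}\bar f$. Split the list into $J$ groups of $O(n/J)$ factors, with products $P_1,\dots,P_J$. With new parameters $A_1,\dots,A_J$ and $A_{J+1}=A_1$, put

$$x_\pm=\frac1J\Big(\pm A_1A_2P_1+\sum_{i=2}^JA_iA_{i+1}P_i\Big).$$

In the expansion of $x_\pm^j$, a term with multiplicities $(j_1,\dots,j_J)$ has nonzero mean only if all $j_i$ have the same parity. The even terms do not depend on the sign, and there are none if $j$ is odd. Odd terms require $j\ge J$. For $j=J$ the only one has all $j_i=1$, and it contributes $\pm J!J^{-J}3^{-J}\mathbb E\prod P_i$. The last claim follows from $J!\ge(J/e)^J$. ∎

## 4. Computing Moments with a Coherent Risk Measure.

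Throughout this section, $\mathcal R\ne\mathbb E$ is law invariant, coherent, and tail continuous. For large $n$, let $J$ be the least odd integer with $J\ge(\log_2n)^2$, and set

$$K=J^2,\qquad\rho=J^{-8},\qquad s=2^{-\lceil nJ^{-3/2}\rceil}.$$

The letter $\Gamma$ denotes a bound $\exp(J^{O(1)})$ that may change from line to line. Then $\Gamma$, $s^{-J}$, and $n^{n/J}$ are $2^{o(n)}$. In contrast, $(\Gamma s)^K$ is *negligible*, meaning smaller than $2^{-Cn}$ for every fixed $C$ and large $n$.

Let $U$ be a new parameter, rescaled to be uniform on $[0,1]$, and let

$$T(u)=\rho u+(1-\rho)u^{J^{16}}.$$

The loss $-T(U)$ has a narrow bulk and a long, light lower tail. The first lemma gives one test function that is orthogonal to all polynomials of low degree and yet is detected by $\mathcal R$ near this loss.

**Lemma 4.1.** *There is a rational polynomial $\Phi$, of degree $J^{O(1)}$ and size at most $\Gamma$, that is divisible by $y^2(1-y)^2$, is orthogonal on $[0,1]$ to all polynomials of degree at most $J$, and has the following property for large $n$. Suppose that*

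- *$\|X+T(U)\|_\infty\le\rho^2$;*
- *$\nu\in\mathcal M$ satisfies $\int\mathcal C_\alpha[X]\,\mathrm d\nu\ge\mathcal R[X]-\rho^2$;*
- *$\alpha\mapsto y_\alpha\in[0,1]$ is measurable and $|y_\alpha-T(\alpha)|\le\rho^2T(\alpha)$.*

*Then $\int\alpha^{-1}\Phi(y_\alpha)\,\nu(\mathrm d\alpha)\ge c_1$, where $c_1>0$ depends only on $\mathcal R$.*

*Proof.* Let $B(y)=(y/\rho)^2(1-y)^{1/\rho}$ and $\Phi=B-y^2(1-y)^2\pi$, where $\pi$ is the polynomial of degree at most $J$ determined by the orthogonality conditions. Since $\int_0^1B\le2\rho$,

$$\int_0^1y^2(1-y)^2\pi^2=\int_0^1B\pi\le2\rho\|\pi\|_\infty .$$

By (2.3), $|\pi|\ge\|\pi\|_\infty/2$ on an interval of length $1/(4J^2)$. The left-hand side is therefore at least a constant times $J^{-6}\|\pi\|_\infty^2$, so $\|\pi\|_\infty=O(J^{-2})$.

We next locate the mass of $\nu$. Since $\mathcal C_\alpha[-U]=-\alpha/2$, the number

$$c_*:=\mathcal R[-U]+\tfrac12=\sup_{\nu'\in\mathcal M}\int\tfrac{1-\alpha}2\,\mathrm d\nu'$$

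is positive, because $\mathcal R\neq\mathbb E$. From $\mathcal C_\alpha[-T(U)]=-\alpha^{-1}\int_0^\alpha T$ we get $|\mathcal C_\alpha[X]+\rho\alpha/2|\le2\rho^2$ for all $\alpha$. Near-optimality of $\nu$ then gives $\int(1-\alpha)\,\mathrm d\nu\ge2c_*-10\rho$, and so $\nu((0,1-c_*])\ge c_*-10\rho$.

By tail continuity there is an event $E$ of probability $\alpha_0>0$ with $\mathcal R[1_E]\le c_*/4$. Since $\mathcal C_\alpha[1_E]=1$ for $\alpha\le\alpha_0$, we have $\nu((0,\alpha_0])\le c_*/4$. Thus $\nu([\alpha_0,1-c_*])\ge c_*/2$ for large $n$.

Uniformly on this interval, $y_\alpha=\rho\alpha(1+o(1))$, and hence $B(y_\alpha)/\alpha\ge\alpha_0/3$. For all $\alpha$ we have $B\ge0$ and $y_\alpha\le2\alpha$, so the term containing $\pi$ contributes $O(J^{-2})$. We may take $c_1=\alpha_0c_*/8$. ∎

The second lemma converts a $J$th moment into a multiple of $\Phi$ or $\Phi'$.

**Lemma 4.2.** *Let $(x,H)$ be independent of $U$, with $|x|\le1$, $|H|\le\Gamma$, and $\mathbb E[Hx^j]=m\,\delta_{jJ}$ for $0\le j\le K$. Put*

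$$W=T(U)+s\,x\,T(U)(1-T(U)).$$

*For $\phi\in\{\Phi,\Phi'\}$ there is a rational polynomial $\Psi$, of degree $J^{O(1)}$ and size at most $\Gamma$ and independent of $(x,H)$, such that $L=H\,T'(U)\Psi(T(U))$ satisfies*

$$G(y):=\mathbb E[L1_{W\le y}]=m\,s^J\phi(y)+O(\Gamma(8s)^Ky),\qquad0\le y\le1.\tag{4.1}$$

*If $\phi=\Phi$, then $|L|\le\Gamma W$.*

*Proof.* Let $\Theta(y)=\int_0^y(y-t)^{J-2}\phi(t)\,\mathrm dt/(J-2)!$, so that $\Theta^{(J-1)}=\phi$. Both choices of $\phi$ vanish at $0$ and $1$ and are orthogonal to polynomials of degree at most $J-2$. Hence $\Theta$ vanishes to order $J$ at both endpoints, and

$$\Psi=(-1)^JJ!\,\Theta/(y(1-y))^J$$

is a polynomial of the stated degree and size. If $\phi=\Phi$, then $\Psi(0)=0$. Since $T(U)\le2W$, this gives $|L|\le\Gamma W$.

The relevant solution of $t+\tau t(1-t)=y$ is

$$t(y,\tau)=\frac{2y}{1+\tau+\sqrt{(1+\tau)^2-4\tau y}}.$$

It is holomorphic for $|\tau|\le1/8$, where $|t(y,\tau)|\le2y$. Integrating over $U$ first yields

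$$G(y)=\mathbb E\Big[H\int_0^{t(y,sx)}\Psi\Big].$$

Expand $\int_0^{t(y,\tau)}\Psi$ in powers of $\tau$. By Cauchy's estimate, the remainder after order $K$ is at most $\Gamma(8s)^Ky$ when $|\tau|\le s$. Among the remaining terms, only order $J$ survives the expectation. By Lagrange's inversion formula its coefficient is

$$\frac{(-1)^J}{J!}\frac{\mathrm d^{J-1}}{\mathrm dy^{J-1}}\big[(y(1-y))^J\Psi(y)\big]=\phi(y).\qquad∎$$

We can now prove the central reduction.

**Proposition 4.3.** *Fix $r$ and $\eta>0$. Let $x_0$ be a rational polynomial in $n+J$ parameters, of degree $O(n/J)$ and size $2^{O(n/J)}$, with $|x_0|\le1$. Let $\theta\in[-1,1]$ be rational, and let $\theta$ and the coefficients of $x_0$ have length $n^{O(1)}$. Put $m=\mathbb Ex_0^J-\theta$, and let $2^{-O(n)}\le\delta\le1$.*

*If $|m|\ge\delta$ and $n$ is large, the sign of $m$ is determined by two evaluations, or by one optimization, with accuracy $\delta2^{-\eta n}$. The instances have order $r$ and are constructed in time $2^{o(n)}$.*

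*Proof.* Let $A,A'$ be new parameters. Legendre expansion gives rational polynomials $\ell_1,\ell_2$ of degree at most $K$ and size at most $\Gamma$ such that

$$\mathbb E[\ell_1(A)A^j]=\delta_{jJ}\quad(j\le K),\qquad\mathbb E[\ell_2(A')Q(A')]=Q(1)-\theta Q(-1)\quad(\deg Q\le K).$$

Then

$$x=A\Big(\frac{1+A'}2x_0+\frac{1-A'}2\Big),\qquad H=\ell_1(A)\ell_2(A')$$

satisfy the hypotheses of Lemma 4.2. All polynomials below have degree $O(n/J)$ and size $2^{o(n)}$, so Lemma 3.1 applies to them with $M=2^{o(n)}$. We assume $m\ge\delta$. The case $m\le-\delta$ follows by replacing $L$ with $-L$.

*Evaluation.* Take $\phi=\Phi'$. We realize the tilted measures $(1\pm sL)\,\mathrm d\mathbb P$ by a change of variable. Write $\pm sL=b\,\ell_1(A)$, where $b$ does not involve $A$ and $|b|\le\Gamma s$. Let $\Lambda(t)=\int_{-1}^t\ell_1$. Since $\Lambda(1)=0$, the map $t\mapsto t+b\Lambda(t)$ is an increasing bijection of $[-1,1]$. Let $A^\pm$ be the preimage of $A$, and let $W^\pm$ be $W$ with $A$ replaced by $A^\pm$. Given the other parameters, $A^\pm$ has density $(1+b\ell_1)/2$. Therefore

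$$\mathbb P(W^\pm\le y)=\mathbb P(W\le y)\pm sG(y).$$

We also have $|W^\pm-T(U)|\le sT(U)$. The $\alpha$-quantile $y_\alpha$ of $W^+$ thus satisfies the hypothesis of Lemma 4.1. It attains the minimum for $W^+$ in

$$\mathcal C_\alpha[-W^\pm]=\min_y\Big\{-y+\frac1\alpha\int_0^y\mathbb P(W^\pm\le t)\,\mathrm dt\Big\}.$$

Using the same point for $W^-$ gives

$$\mathcal C_\alpha[-W^+]-\mathcal C_\alpha[-W^-]\ge\frac{2s}\alpha\int_0^{y_\alpha}G=2m\,s^{J+1}\frac{\Phi(y_\alpha)}\alpha+\text{negligible},$$

uniformly in $\alpha$. Integrate against a maximizing sequence in (2.1) for $-W^-$. Lemma 4.1 yields

$$\mathcal R[-W^+]-\mathcal R[-W^-]\ge c_1\delta s^{J+1}=\delta2^{-o(n)}.\tag{4.2}$$

It remains to replace $W^\pm$ by polynomials. Lagrange's formula gives

$$A^\pm=A+\sum_{j\ge1}\frac{(-b)^j}{j!}(\Lambda^j)^{(j-1)}(A).$$

By Cauchy's estimate, the $j$th term is at most $(\Gamma s)^j$. Truncation at $j=K$ therefore changes $W^\pm$ negligibly and produces polynomials. Apply Lemma 3.1 to the negative of each. Two evaluations with accuracy $\delta2^{-\eta n}$ then resolve the gap (4.2).

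*Optimization.* Take $\phi=\Phi$, and let $y_\alpha$ be the $\alpha$-quantile of $W$. For $|\zeta|\le2^{-\sqrt n}$ and all $\alpha$, we claim that

$$0\le\mathcal C_\alpha[-W+\zeta L]-\mathcal C_\alpha[-W]-\zeta G(y_\alpha)/\alpha\le\Gamma\zeta^2.\tag{4.3}$$

The lower bound follows by choosing $E=\{W\le y_\alpha\}$ in the maximum formula for $\mathcal C_\alpha$. Choosing $t=-y_\alpha$ in the minimum formula bounds the middle expression by

$$\alpha^{-1}\mathbb E\big[|\zeta L|\,1_{|W-y_\alpha|\le|\zeta L|}\big].$$

Since $|L|\le\Gamma W$, on this event we have $W\le2y_\alpha$ and $|\zeta L|\le\Gamma|\zeta|y_\alpha$. The density of $W$ is at most $2/\rho$, so the event has probability at most $\Gamma|\zeta|y_\alpha$. Together with $y_\alpha\le2\alpha$, this proves (4.3).

Let $\zeta_0=\delta2^{-\eta n/2}$. Apply (4.3) at $-\zeta_0$ and $-2\zeta_0$, and integrate against a maximizing sequence for $-W-2\zeta_0L$. By (4.1) and Lemma 4.1,

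$$\mathcal R[-W-\zeta_0L]-\mathcal R[-W-2\zeta_0L]\ge\tfrac12c_1\delta s^J\zeta_0-\Gamma\zeta_0^2.$$

For the instance that Lemma 3.1 associates with $(-W,L)$,

$$F(\zeta)=\text{const}+a\,\mathcal R[-W+\zeta L]+O(M\zeta^2+2^{-n^2}).$$

Hence $F(-2\zeta_0)<F(-\zeta_0)$, and convexity gives $\zeta^\star\le-\zeta_0$. For $m\le-\delta$ we obtain $\zeta^\star\ge\zeta_0$ instead. Since $\|z_1\|_{L^2}\ge2^{-o(n)}$, accuracy $\delta2^{-\eta n}$ distinguishes the two cases. ∎

## 5. The Complexity of Coherent Risk Measures.

The first consequence needs no complexity hypothesis.

**Theorem 5.1.** *Let $\mathcal R\ne\mathbb E$ be law invariant, coherent, and tail continuous. Suppose that, for some $r\ge2$, evaluation or optimization has cost exponent $c$. Then, for all $k$ and all $t,\eta>0$, the mean of a $k$-local product can be estimated within $2^{-tn}$ in randomized time $O(2^{(ct+\eta)n})$.*

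*Proof.* Take $x_0=x_+$ from Lemma 3.2, with $J$ as in Section 4 and a small $\eta'$ in place of $\eta$. Then $\mathbb Ex_0^J=\beta_n\bar f$. Let $\delta=\beta_n2^{-tn}/10$, and bisect on $\theta\in[-1,1]$ using Proposition 4.3. A positive answer certifies $m>-\delta$, and a negative answer certifies $m<\delta$. After $O(n)$ rounds we know $\mathbb Ex_0^J$ within $2\delta$. Each round costs $2^{o(n)}(\delta2^{-\eta'n})^{-c}$, and the assertion follows for small $\eta'$. ∎

Random sampling solves this problem in time $2^{2tn}n^{O(1)}$. For $t\le1/2$ we know of no improvement of that exponent that is uniform in $k$. Any $c<2$ would provide one.

**Theorem 5.2.** *Assume SETH, and let $\mathcal R$ be a law-invariant coherent risk measure on $L^\infty(\Omega)$.*

1. *If $\mathcal R=\mathbb E$, then evaluation and optimization have cost exponent $C_0/r$ for all $r\ge6$.*
2. *If $\mathcal R\ne\mathbb E$, then neither task has a cost exponent $c<1$ for any $r\ge2$.*

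*Proof.* The first statement is Proposition 2.1. For the second, suppose that a task has cost exponent $c<1$.

If $\mathcal R$ is tail continuous, apply the sparsification lemma and Theorem 5.1 with $t=1+\eta$. This decides $k$-SAT in time $2^{(c(1+\eta)+2\eta)n}n^{O(1)}$ for every $k$. For small $\eta$, that contradicts SETH.

Otherwise, law invariance and monotonicity give a rational $\lambda>0$ with $\mathcal R[1_E]\ge\lambda$ whenever $\mathbb P(E)>0$. Consider a sparse formula with $N=O(n)$ clauses. Let $V\in[0,1]$ be the average of the multilinear extensions of the clauses at $((1+\omega_i)/2)_i$. If the formula is satisfiable, then $\max V=1$. If not, rounding each coordinate shows that $V\le1-b$, where $b=2^{-k}/N$.

As in [17], we amplify this gap with the Chebyshev polynomial $\mathcal T_d$:

$$x=\mathcal T_d\big(\tfrac V{1-b}\big)^2\big/\,\mathcal T_d\big(\tfrac1{1-b}\big)^2\in[0,1].$$

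Since $\mathcal T_d(\frac1{1-b})\ge1+d^2b$, some $d=O(\sqrt n)$ gives $x\le\lambda/4$ in the unsatisfiable case. In the satisfiable case $\operatorname{ess\,sup}x=1$, so $\mathcal R[x]\ge\lambda$.

Lemma 3.1 applies with $M=2^{o(n)}$. For evaluation, take $Y=x$. For optimization, take $Y=0$, $L=x-\lambda/2$, and $\zeta_0=2^{-\eta n}$. For $\zeta\ge0$ we have

$$F(\zeta)=\text{const}+a\zeta\mathcal R[L]+O(M\zeta^2+2^{-n^2}).$$

In the satisfiable case $F(\zeta_0)>F(0)$, so $\zeta^\star\le\zeta_0$. In the unsatisfiable case $F(3\zeta_0)<F(2\zeta_0)$, so $\zeta^\star\ge2\zeta_0$. For either task, accuracy $2^{-2\eta n}$ decides the formula. Since $\eta$ is arbitrary, SETH fails again. ∎

These instances use positive homogeneity through the small factor $a$. For the risk measures considered in [7], the loss need not be nearly deterministic.

**Theorem 5.3.** *Assume SETH. Let $\mathcal R=(1-\lambda)\mathbb E+\lambda\,\mathrm{CVaR}_\beta$ with rationals $\lambda\in(0,1]$ and $\beta\in(0,1)$. There is a $\sigma>0$ such that, for every $r\ge2$, evaluation has no cost exponent $c<1$ even on instances with $\operatorname{Var}g(z_0)\ge\sigma$.*

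*Proof.* Let $\bar\omega=2\beta-1$, so that $\mathbb P(\omega_1>\bar\omega)=1-\beta$ and $\bar\omega<\beta<1$. In $(\frac12,1)$, place three fixed cells as in Lemma 3.1, with $\kappa_i=1+i\omega_1/12$. Up to a positive factor and an additive constant, they contribute

$$f_*+Q/\Pi,\qquad f_*=\tfrac12\sum_i\kappa_i^{-2},\qquad\Pi=\kappa_1\kappa_2\kappa_3 .$$

By partial fractions, the choice of $q$ makes $Q$ an arbitrary rational cubic. Let $Q_0$ be the quadratic Hermite interpolant of $\Pi f_*$ at $\bar\omega,\beta,\beta$, and take $Q=-Q_0+C(\omega_1-\bar\omega)(\omega_1-\beta)^2$ with $C$ large. The contribution is then $(\omega_1-\bar\omega)(\omega_1-\beta)^2f_0(\omega_1)$, where $f_0$ is a fixed rational function that is positive on $[-1,1]$.

Fix a small $\eta>0$ and let $p(t)=\mathbb P(\mathrm{Bin}(d,\frac{1+t}2)>d/2)$. By Hoeffding's inequality, some $d=O(\log n)$ gives $p\le n^{-2}$ on $[-1,-\eta]$ and $p\ge1-n^{-2}$ on $[\eta,1]$. Given a sparse formula, let $V$ be the sum of the multilinear extensions of the negated clauses at $(p(\omega_2),\dots,p(\omega_{n+1}))$. Put $P=V-2^{-k-1}$, and apply Lemma 3.1 to $Y=(\omega_1-\bar\omega)P$. Up to a known constant and an error $2^{-n^2}$, the total loss is

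$$X=(\omega_1-\bar\omega)\big[(\omega_1-\beta)^2f_0(\omega_1)+aP\big],\qquad2^{-o(n)}\le a\le n^{-2}.$$

Since $aP\to0$ uniformly, its variance is bounded below by a constant that depends only on $\beta$. Define

$$\Delta=\mathrm{CVaR}_\beta[X]-(1-\beta)^{-1}\mathbb E[X1_{\omega_1>\bar\omega}].$$

If the formula is unsatisfiable, rounding gives $V\ge2^{-k}$. Then $X$ is nonnegative for $\omega_1>\bar\omega$ and nonpositive elsewhere, so $\Delta=0$.

Suppose that it is satisfiable. Let $E_1$ be the event that $|\omega_1-\beta|\le c'\sqrt a$ and that $\omega_2,\dots,\omega_{n+1}$ have modulus at least $\eta$, with the signs of a fixed satisfying assignment. For a small constant $c'$, there is a $c''>0$ with $X\le-c''a$ on $E_1$. Moreover,

$$\mathbb P(E_1)=c'\sqrt a\,((1-\eta)/2)^n.$$

The event $E_2=\{\bar\omega-2\mathbb P(E_1)\le\omega_1\le\bar\omega\}$ has the same probability, and $|X|=O(\mathbb P(E_1))=o(a)$ on it. Replacing $E_1$ by $E_2$ inside $\{\omega_1>\bar\omega\}$ shows that

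$$\Delta\ge2^{-o(n)}((1-\eta)/2)^n.$$

Both $\mathbb EX$ and $\mathbb E[X1_{\omega_1>\bar\omega}]$ are integrals of a fixed rational function plus an explicit polynomial. They can be computed to accuracy $4^{-n}$ in time $2^{o(n)}$. One evaluation therefore decides the formula, and $c<1$ contradicts SETH for small $\eta$. ∎

## 6. The Log-Barrier Risk Measure.

By Proposition 2.1, the log barrier restores high-order convergence for each fixed $\mu$. We now show that an exponential dependence on a power of $1/\mu$ is necessary.

**Theorem 6.1.** *Assume SETH. For every $r\ge2$ and $c<1$ there is a $\vartheta>0$ such that no bounded-error algorithm evaluates $\mathcal R_\mu[g(z_0)]$, for all instances of order $r$ and all rational $\mu\in(0,1]$, in time*

$$C\exp(\mu^{-\vartheta})\,|I|^C\varepsilon^{-c}.$$

*Proof.* We first show that the Taylor coefficients of $v(s)=\sum e_js^j$ are not too small. Write $h=\sum h_js^j$ and $h^2=p_0+p_1s+p_2s^2$, with $h$ from (2.2). The identity $h^2h'=\frac12(h^2)'h$ gives

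$$p_0(j+1)h_{j+1}+p_1(j-\tfrac12)h_j+p_2(j-2)h_{j-1}=0 .$$

Thus $|h_{j-1}|\le C(|h_j|+|h_{j+1}|)$ for $j\ge3$. Since $h_2\ne0$, it follows that $|h_j|+|h_{j+1}|\ge C^{-j}$. Equation (2.2) also gives $h=2+(s+s_0)(2v'-a_1-a_2)$, so $h_j=2s_0(j+1)e_{j+1}+2je_j$ for $j\ge2$. Consequently,

$$\max\{|e_j|,|e_{j+1}|,|e_{j+2}|\}\ge C^{-j}\qquad(j\ge2).\tag{6.1}$$

Let $|x|\le1$. The function $v'(-t)-1$ has a simple zero at $t=0$. By Rouché's theorem there is a rational $\lambda_0>0$, independent of $x$, such that $\mathbb Ev'(\lambda x-t)=1$ has a unique small root $t(\lambda)$ for $|\lambda|\le2\lambda_0$. This root is holomorphic, satisfies $t(0)=0$, and is the minimizer for real $\lambda$. Hence $\lambda\mapsto\mathcal R_1[\lambda x]$ extends holomorphically to this disc, with a bound independent of $x$.

Given a sparse formula $f$, take $x_\pm$ from Lemma 3.2 with $J\in\lceil\eta n\rceil+\{0,1,2\}$. The moments of order below $J$ agree. Hence, for $t=O(\lambda)$ and $\lambda\to0$,

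$$\mathbb Ev(\lambda x_+-t)-\mathbb Ev(\lambda x_--t)=2e_J\beta_n\bar f\,\lambda^J+O(\lambda^{J+1}).$$

The difference of two minima lies between the differences of the objectives at the two minimizers. Therefore

$$\mathcal D(\lambda):=\mathcal R_1[\lambda x_+]-\mathcal R_1[\lambda x_-]$$

has $J$th Taylor coefficient $2e_J\beta_n\bar f$. This vanishes for an unsatisfiable formula. For a satisfiable one, (6.1) shows that its modulus is at least $2^{-(1+O(\eta))n}$ for one of the three values of $J$.

The Taylor polynomial of degree $K=3n$ approximates $\mathcal D$ on $[-\lambda_0,\lambda_0]$ within $O(2^{-3n})$. By (2.3) and (2.4), its $J$th coefficient is a combination of $O(n^2)$ values, with weights of total modulus at most

$$2(K/\lambda_0)^J/J!=2^{O(\eta\log(1/\eta))n}.$$

It thus suffices to know $O(n^2)$ numbers $\mathcal R_1[\lambda x_\pm]$ to accuracy $2^{-(1+\eta')n}$. Here $\eta'=O(\eta\log(1/\eta))$, with a constant independent of $k$.

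The polynomials $\lambda x_\pm$ have bounded degree and size. Lemma 3.1 gives instances of polynomial length with $a\ge n^{-C_1}$, where $C_1$ depends on $k,\eta,r$. With $\mu=a$,

$$\mathcal R_\mu[g(z_0)]=g_0+a\,\mathcal R_1[\lambda x_\pm]+O(2^{-n^2}).$$

Choose $\eta$ so that $c(1+\eta')+2\eta<1$, and take the $k$ that SETH provides for this exponent. Finally, let $\vartheta=1/(2C_1)$. Then $\exp(\mu^{-\vartheta})\le e^{\sqrt n}$. Together with sparsification, the supposed algorithm would decide $k$-SAT in time $2^{(c(1+\eta')+\eta+o(1))n}$, a contradiction. ∎

**Remark 6.2.** *In particular, under SETH no high-order bound for evaluating $\mathcal R_\mu$ on this class can have a prefactor that is polynomial in $1/\mu$. On the other hand, Proposition 2.1 retains the exponent $O(1/r)$ whenever $\mu\ge(\log\frac1\varepsilon)^{-1/3}$. The hard instances above have $\mu\ge(\log\frac1\varepsilon)^{-C_1}$. High order is therefore lost, in the worst case, already at polylogarithmically small barrier parameters.*

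## Appendix A. Proof of Proposition 2.1.

*Proof.* Fix an admissible $z$ and a number $t$ in a fixed bounded interval containing the range of the loss. This interval contains the optimal $t$, because $v'(0)=1$. Let $f=\mu v((g(z)-t)/\mu)$. For the mean, take $f=g(z)$ and $\mu=1$.

By the Lax–Milgram lemma, $g(z)$ is bounded, holomorphic, and Lipschitz in $\kappa\in L^\infty$ for complex coefficients within distance $1/4$ of a real admissible one. By (2.2), $v'$ is bounded and holomorphic on $|\operatorname{Im}s|\le1/(a_2-a_1)$. Thus $f$ is bounded and holomorphic for coefficients within distance $c'\mu$ of a real admissible one, for a constant $c'>0$.

Let $j_0=\lceil C/\mu\rceil$, and divide the range of each of the first $j_0$ parameters into $j_0$ equal intervals. This gives at most $\exp(C'\mu^{-2})$ boxes. Rescale one box to $[-1,1]^{\mathbb N}$. On the polydisc with radii $\varrho_j=(j+1)^{r-2}$, the coefficient differs from its value at the center by at most

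$$2^r\Big(j_0^{-1}\sum_{j\le j_0}j^{-2}+\sum_{j>j_0}j^{-2}\Big)\le\frac{3\cdot2^r}{j_0}\le c'\mu .$$

The Taylor coefficients of $f$ are therefore $O(\varrho^{-\alpha})$ for multi-indices $\alpha$. With $p=2/(r-2)\le1/2$,

$$\sum_\alpha\varrho^{-p\alpha}\le\prod_{j\ge1}\big(1-(j+1)^{-2}\big)^{-1}=2 .$$

It follows that the downward closed set $\{\alpha:\varrho^{-\alpha}\ge\eta\}$ has at most $2\eta^{-p}$ elements, each of degree at most $\log_2(1/\eta)$. The omitted coefficients sum to $O(\eta^{1/2})$.

With $Z(x)=\int_0^xz$, the state satisfies

$$u'=\frac{\bar c-Z}\kappa,\qquad\bar c=\int_0^1\frac Z\kappa\Big/\int_0^1\frac1\kappa .$$

Hence $g(z)$ is an explicit rational expression, of polynomial length, in the values of $\kappa$ on the cells. Truncated power series arithmetic computes the required coefficients of $g(z)$ exactly. Composition with the Taylor polynomial of $v$, computed to polynomially many bits, gives those of $f$. The time is polynomial in $|I|$, $\log(1/\eta)$, and $\eta^{-p}$, with absolute exponents. Integrating termwise and summing over the boxes yields $\mathbb Ef$ within $O(\eta^{1/2})$.

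The objective is convex and Lipschitz in $(t,\zeta)$. Nested ternary search minimizes it with $O(\log^2(1/\varepsilon))$ such evaluations, and each inexact comparison loses only a constant times the evaluation error. By strong convexity, objective accuracy $\gamma\varepsilon^2/2$ gives control accuracy $\varepsilon$. It therefore suffices to take $\eta$ to be a small constant times $\varepsilon^5$. Since $p\le3/r$, the assertion follows. ∎
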